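# Temporal correlations compatible with a deformed Marchenko-Pastur distribution at all aspect ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one time series is folded into a matrix, the eigenvalues of its Wishart matrix often follow a deformed Marchenko-Pastur distribution (MPD), and the deformation is attributed to temporal correlation. We ask what the deformation actually implies about the correlation. Let $f$ and $g$ be spectral densities. We prove that some stationary series with spectral density $f$ has the deformed MPD of $g$ as its limit at every aspect ratio if and only if $\int\min(g,\lambda)\le\int\min(f,\lambda)$ for all $\lambda>0$. When the variances agree, this says that $g$ majorizes $f$. The series can be chosen mixing, in the sense of ergodic theory, with almost sure convergence along all matrix sizes. In particular, the deformed MPD of any $g$ with $\int g=1$ is produced by a mixing sequence of fair coin tosses, any three of which are independent. Unless $g=1$, three cannot be replaced by four.

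## I. Introduction

Random matrices supply null models for large data sets. If only one time series is available, one can cut it into $N$ consecutive pieces of length $L$ and form the Wishart matrix of the pieces. For independent observations and $L/N\to Q$, its eigenvalue distribution tends to the Marchenko-Pastur distribution (MPD) [1].

Hisakado and Kaneko [2] applied this construction to financial returns. They found that several exchange rates depart from the MPD, and they attributed this to the temporal correlation $d_k$. For Gaussian series they obtained a deformed MPD with second moment

$$\mu_2=1+\frac1Q+\frac2Q\sum_{k\ge1}d_k^2. \tag{1}$$

For $d_k=(1+k)^{-\gamma}$ this diverges when $\gamma\le1/2$, which they interpret as a phase transition.

The passage from the correlation to the eigenvalues is rigorous in many models. Pfaffel and Schlemm [3] treated folded linear processes with independent innovations and polynomially decaying coefficients. Matrices made of independent copies of a series were treated in [4–6], with long memory allowed in [6]. Gaussian comparison theorems cover martingale differences [7], functions of independent variables [8], and columns with concentrated quadratic forms [9]. Symmetric matrices filled with one rapidly mixing process were studied in [10].

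Here we consider the inverse question. Suppose that a stationary series displays a given deformed MPD. Which temporal correlations can it have? We give the complete answer when the deformed MPD is displayed at every $Q$. The answer is a family of inequalities, and it allows an exactly uncorrelated series to display any deformed MPD of mean one. We know of no earlier ergodic series whose folded spectrum converges, along all sizes, to a deformed MPD other than the one given by its correlation.

Without ergodicity such examples are easy to find. One picks at random, once and for all, one of several spectral densities that have the same distribution of values and a constant average. An ergodic series must eventually forget this choice, and forgetting removes the deformation. We therefore forget the choice on one short frequency interval at a time, and then rebuild the deformation there at a much finer resolution. The main task is to make every step so small that no folding length detects it.

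Some ingredients are classical. Building a process by modifications at separated scales is a standard method of ergodic theory [11]. Our spectral densities are variants of Riesz products [12], and the limit that we prescribe for them is a Young measure. The examples are in the spirit of the pairwise independent counterexamples to the central limit theorem due to Janson [13] and Bradley [14].

Section II gives the model and the results, and Section III proves that the inequalities are necessary. Sections IV and V contain the construction. Section VI treats exponential and power decay, and Section VII concludes. Two lemmas are proved in the Appendices.

## II. Folded time series and deformed Marchenko-Pastur distribution

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=e^{2\pi i\theta}$. A spectral density is an even, nonnegative, integrable function on $\mathbb T$. A real, centered, stationary series $X$ has spectral density $f$ if

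$$d_k=\mathrm E X_0X_k=\int_{\mathbb T}f(\theta)e(k\theta)\,d\theta .$$

We write $D_L(f)$ for the $L\times L$ matrix $(d_{i-j})$. The folded matrix and its Wishart matrix are

$$A_{ib}=X_{(b-1)L+i}\quad(1\le i\le L,\ 1\le b\le N),\qquad C=\frac1LA^TA .$$

Let $\mu_{L,N}(X)$ be the empirical eigenvalue distribution of $C$.

For a probability measure $\mu$ on $[0,\infty)$ put $G_\mu(s)=\int(1+sx)^{-1}\mu(dx)$. Given a law $\nu$ on $[0,\infty)$ and $Q\in(0,\infty)$, the deformed MPD $\mu_{\nu,Q}$ is the law whose transform $G=G(s)$ is the unique root in $(0,1]$ of

$$G+\int\frac{sGy}{1+sGy/Q}\,\nu(dy)=1,\qquad s>0. \tag{2}$$

It is the limiting eigenvalue distribution of $C$ when the columns are i.i.d. centered Gaussian vectors whose covariance has limiting eigenvalue distribution $\nu$ [1, 15].

The left side of Eq. (2) is strictly increasing in $G$, and the integrand is bounded and continuous. Hence $\mu_{\nu,Q}$ is weakly continuous in $(\nu,Q)$. We write $\mu_{g,Q}$ when $\nu$ is the law of $g(\theta)$ for uniform $\theta$. By Szegő's theorem [16], that law is the limiting eigenvalue distribution of $D_L(g)$. The MPD is the case $g=1$.

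We metrize weak convergence by $\rho(\mu,\mu')=\int_0^1|G_\mu(s)-G_{\mu'}(s)|\,ds$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the trace and Hilbert-Schmidt norms. The resolvent identity gives

$$\rho\big(\mu_{L,N}(X),\mu_{L,N}(X')\big)\le\frac{\|C-C'\|_1}{N}\le\frac{\|A-A'\|_2\,\|A+A'\|_2}{NL}. \tag{3}$$

A stationary sequence is *mixing* if any two finite windows become asymptotically independent as their distance grows. This is the notion of ergodic theory, which is weaker than Rosenblatt's strong mixing. A *sign noise* is a stationary mixing sequence of fair $\pm1$ variables, any three of which are independent.

If $\xi$ is a sign noise and $a\in\ell^2(\mathbb Z)$ is real, then $(a*\xi)_t=\sum_ka_k\xi_{t-k}$ is a mixing series with spectral density $|\hat a|^2$, where $\hat a(\theta)=\sum_k a_ke(k\theta)$.

**Theorem 1.** *For spectral densities $f$ and $g$, the following are equivalent.*

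*(a) For every $\lambda>0$,*

$$\int_{\mathbb T}\min(g,\lambda)\le\int_{\mathbb T}\min(f,\lambda). \tag{4}$$

*(b) There is a centered stationary series $X$ with spectral density $f$ such that, for every $Q\in(0,\infty)$, $\mu_{L,N}(X)\to\mu_{g,Q}$ in probability as $L,N\to\infty$ with $L/N\to Q$.*

*(c) There is a series $X=a*\xi$, with $\xi$ a sign noise and $\hat a=\sqrt f$, for which this convergence holds almost surely, simultaneously for all $Q$.*

For $f=1$, the series in (c) is the sign noise itself, and Eq. (4) holds whenever $\int g\le1$. We derive the existence part from a stronger statement, in which one noise serves all filters.

**Theorem 2.** *Let $\Theta$ be uniform on $[0,1/2]$, and let $V\ge0$ be a random variable with $\mathrm E[V\mid\Theta]\le1$. There is a sign noise $\xi$ with the following property. For each real $a\in\ell^2(\mathbb Z)$, almost surely,*

$$\mu_{L,N}(a*\xi)\to\mu_{\nu,Q},\qquad \nu=\text{law of }|\hat a(\Theta)|^2V,$$

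*whenever $L,N\to\infty$ with $L/N\to Q\in(0,\infty)$.*

## III. Constraint from the temporal correlation

Clearly (c) implies (b). Here we prove that (b) implies (a).

Let $\tilde\mu_{L,N}$ be the eigenvalue distribution of the $L\times L$ matrix $AA^T/N$. For bounded continuous $\phi$ with $\phi(0)=0$,

$$\int\phi\,d\tilde\mu_{L,N}=\frac NL\int\phi(Lx/N)\,\mu_{L,N}(dx).$$

Under (b), $\tilde\mu_{L,N}$ therefore converges in probability to a law $\tilde\mu_Q$.

The function $B\mapsto\operatorname{Tr}\min(B,\lambda)$ is concave on symmetric matrices, and $\mathrm E\,AA^T/N=D_L(f)$. Jensen's inequality and Szegő's theorem give

$$\int\min(y,\lambda)\,\tilde\mu_Q(dy)\le\int_{\mathbb T}\min(f,\lambda). \tag{5}$$

Now fix $t>0$ and put $s=Qt$ in Eq. (2). We obtain

$$\int\frac{ty}{1+ty}\,\tilde\mu_Q(dy)=\frac{1-G}{Q}=\int_{\mathbb T}\frac{tGg}{1+tGg}.$$

The right side is at most one, so $G\to1$ as $Q\to0$. Thus $\tilde\mu_Q$ converges weakly to the law of $g(\theta)$, and Eq. (5) becomes Eq. (4). ∎

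## IV. Two operations on sign sequences

A sequence is *$r$-dependent* if any two sets of its coordinates at distance greater than $r$ are independent. A *family* is a finite collection $(\xi^\epsilon)_{\epsilon\in E}$ of stationary $\pm1$ sequences with three properties:

- Each $\xi^\epsilon$ has the same law as $-\xi^\epsilon$.
- All members are $r$-dependent for some $r$.
- The spectral densities $v^\epsilon$ have average exactly $1$ over $\epsilon\in E$.

The *mixture* of a family is the sequence $\xi^\epsilon$ with $\epsilon$ chosen uniformly. It is uncorrelated, but in general it is not ergodic.

Each of the next two operations turns a family into a new one, and each uses a large integer $m$. The variables $U_t$, $t\in\mathbb Z$, are i.i.d. uniform on $[0,1]$ and independent of the old sequences. The sum of the absolute Fourier coefficients of a function $c$ is denoted by $\|c\|_W$. This norm is submultiplicative.

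### A. Splitting

Let $\delta\le1/2$ be the reciprocal of an integer. Suppose that for each $\epsilon$ we are given a real even trigonometric polynomial $c^\epsilon$ of degree at most $H$, with $\|c^\epsilon\|_W\le\delta/2$. Take

$$m>r+2H,\qquad M=m/\delta,\qquad \ell>2(M+m)+r+H .$$

If $U_J>U_t$ for all $t$ with $0<|t-J|\le M$, we call $[J,J+m)$ a *patch*. The starting points of patches are more than $M$ apart, so distinct patches are more than $m$ apart. A given site lies in a patch with probability

$$q=\frac m{2M+1}\in[\delta/3,\delta/2],\qquad\text{so that}\qquad 2q(1-q)\ge\delta/2 .$$

We call $t$ a *cut* if exactly one of $t-1$ and $t$ lies in a patch.

Each parent $\xi=\xi^\epsilon$ has two children, one for $c=c^\epsilon$ and one for $c=-c^\epsilon$. Give the patches i.i.d. marks $(\alpha_J,u_J)\in\{\pm1\}\times\{-H,\dots,H\}$ with

$$2q(1-q)\,\mathrm E[\alpha\, e(u\theta)]=c(\theta).$$

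Such a law exists because $\|c\|_W\le2q(1-q)$; any unused probability is assigned to $u=0$ with a fair sign. The child is

$$\eta_t=\begin{cases}\alpha_J\,\xi_{t+\ell+u_J},& t\text{ in the patch }[J,J+m),\\ \xi_t,&t\text{ in no patch.}\end{cases}$$

Let $d_k$ and $v$ be the correlation and spectral density of the parent. There are three contributions to $\mathrm E\eta_0\eta_k$.

1. The sites $0$ and $k$ lie in the same patch, or both lie in no patch. Call the probability of this event $\beta_k$. The contribution is $\beta_kd_k$.
2. They lie in different patches. They then read coordinates of $\xi$ more than $m-2H>r$ apart, and the contribution is zero.
3. Exactly one lies in a patch. The conditional expectation is $\mathrm E[\alpha\, d_{k+\ell+u}]$ or $\mathrm E[\alpha\, d_{k-\ell-u}]$. Both vanish unless $|k|>2(M+m)$. In that case the two sites lie in patches independently, so each alternative has probability $q(1-q)$.

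Adding these, we find

$$\mathrm E\eta_0\eta_k=\beta_kd_k+\int_{\mathbb T}v(\theta)c(\theta)\cos(2\pi\ell\theta)\,e(k\theta)\,d\theta. \tag{6}$$

We define the *size* of this operation to be $\Delta=\sqrt\delta$.

### B. Merging

Suppose that $E=E'\times I$. For each $\epsilon\in E'$, take the parents $\xi^{\epsilon,i}$, $i\in I$, independent of each other.

Let $J(t)$ be the index of the largest of $U_{t+1},\dots,U_{t+m}$. Let $(i_J)_{J\in\mathbb Z}$ be i.i.d. uniform on $I$, and put $\kappa_t=i_{J(t)}$. The child with label $\epsilon$ is $\eta_t=\xi_t^{\epsilon,\kappa_t}$. We call $t$ a *cut* if $J(t)\ne J(t-1)$. With $\beta_k=\mathrm P(\kappa_0=\kappa_k)$,

$$\mathrm E\eta_0\eta_k=\frac{\beta_k}{|I|}\sum_{i\in I}d_k^{\epsilon,i}. \tag{7}$$

The *size* of this operation is $\Delta=\max_{\epsilon,i,i'}\|v^{\epsilon,i}-v^{\epsilon,i'}\|_{L^1}$.

**Lemma 1.** *Both operations produce a family, and the following hold.*

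*(i) Up to a uniform error $2r(r+1)/m$, the spectral density of a child is $v^\epsilon(1\pm c^\epsilon\cos2\pi\ell\theta)$ after splitting, and is the average of its parents' densities after merging.*

*(ii) Up to $2w/m$ in total variation, the law of $w$ consecutive coordinates of a child is that of its parent after splitting, and is the average of its parents' laws after merging.*

*Proof.* Each child is a finite-range, shift-equivariant function of independent, stationary, finitely dependent sequences. It changes sign when the parents do.

The numbers $\beta_k$ do not depend on the label, and the integrals in Eq. (6) cancel between the two children. Hence the average correlation is still zero for $k\ne0$, and we have a family.

A site is a cut with probability at most $2/m$. Therefore $0\le1-\beta_k\le2|k|/m$, which gives (i). Conditionally on the absence of cuts in a window, the law of that window is exactly the one stated in (ii). ∎

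### C. Effect on the Wishart matrix

We need a comparison that does not require stationarity. It is proved in Appendix A.

**Lemma 2.** *Fix integers $r,n\ge1$, a number $\zeta>0$, and a bounded spectral density $h$. There are $K_0,c_0>0$ with the following property. Let $1/n\le L/N\le n$. Let $Y_1,\dots,Y_{NL}$ be centered and $r$-dependent with $|Y_t|\le1$, and let $\Sigma_b$ be the covariance matrix of the $b$-th column of the folded matrix. Then, with probability at least $1-K_0e^{-c_0L}$,*

$$\rho\big(\mu_{L,N}(Y),\mu_{h,L/N}\big)\le\zeta+\frac2{NL}\sum_{b=1}^N\|\Sigma_b-D_L(h)\|_1 .$$

In the next statement, the essential point is that $L_*$ is fixed before $m$ and $\ell$. The bound therefore includes the folding lengths that are comparable to these parameters or divide them.

**Proposition 3.** *Fix a family, an integer $n\ge1$, and a finite set $\mathcal A$ of finitely supported filters with $\sum_k|a_k|\le1$. There is $L_*$, depending only on these data, with the following property.*

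*Perform an operation of size $\Delta$, with $m$ sufficiently large and, for splitting, $\ell$ sufficiently large given $m$. Let $\eta$ be a child, and let $v$ be the spectral density of one of its parents. With probability at least $1-2^{-n}$,*

$$\rho\big(\mu_{L,N}(a*\eta),\ \mu_{|\hat a|^2v,\,L/N}\big)\le\frac1n+6\Delta \tag{8}$$

*for all $a\in\mathcal A$, all $L\ge L_*$ and all $N$ with $1/n\le L/N\le n$.*

*Proof.* Let the filters be supported in $[-R,R]$, and put $r'=r+2R$. We use Lemma 2 with range $r'$, with $\zeta=1/(2n)$, and with the finitely many densities $h=|\hat a|^2v^\epsilon$. Choose $L_*$ so that its failure probabilities, summed over $a$, $L\ge L_*$ and $N$, total at most $2^{-n-2}$.

Call a site *bad* if it is within $r'+R$ of a cut, and put $b_0=1/(12n(2r'+1))$. A given site is bad with probability $O(1/m)$. By the maximal ergodic inequality, for large $m$ the following event has probability at least $1-2^{-n-1}$: for every $T\ge1$, the interval $[1,T]$ contains at most $b_0T$ bad sites. We condition on all the randomness other than the parents, and assume this event.

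*i. Merging.* Conditionally, $\eta$ is centered and $r$-dependent. So $Y=a*\eta$ is centered, $r'$-dependent and bounded by one.

The cuts divide column $b$ into intervals $S$, and on each of them $\eta$ follows one parent, with density $v_S$. Put

$$\Sigma_b'=\bigoplus_SD_{|S|}(|\hat a|^2v_S),\qquad\Sigma_b''=\bigoplus_SD_{|S|}(|\hat a|^2v).$$

The matrices $\Sigma_b-\Sigma_b'$ and $\Sigma_b''-D_L(|\hat a|^2v)$ vanish outside the rows of bad sites. Each of their rows has at most $2r'+1$ nonzero entries, bounded by $2$ and $1$ respectively. Also $\|D_k(h)\|_1\le k\|h\|_{L^1}$ for any integrable $h$, so $\|\Sigma'_b-\Sigma_b''\|_1\le L\Delta$.

The trace norm is at most the sum of the absolute entries. Hence

$$\frac1{NL}\sum_b\|\Sigma_b-D_L(|\hat a|^2v)\|_1\le\Delta+3(2r'+1)b_0=\Delta+\frac1{4n}.$$

Lemma 2 now gives Eq. (8).

*ii. Splitting, $NL\le\ell/2$.* Only the sites in $[1-R,NL+R]$ matter. For large $\ell$, a patched site and an unpatched site in this interval read coordinates of $\xi$ at distance at least $\ell/2-2R-H>r$. Sites in different patches also read coordinates more than $r$ apart. For all other pairs of sites the distance is preserved.

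Thus $\eta$ is conditionally centered and $r$-dependent on this interval. Between consecutive cuts it has the law of its parent. The argument of case i applies with $v_S=v$.

*iii. Splitting, $NL>\ell/2$.* For large $\ell$, the number of patched sites in $[1-R,NL+R]$ is at most

$$m\Big(\frac{NL+2R}M+2\Big)\le2\delta NL .$$

Since $\sum_k|a_k|\le1$, the folded matrices $A,A'$ of $a*\eta$ and $a*\xi$ satisfy $\|A-A'\|_2^2\le8\delta NL$ and $\|A+A'\|_2^2\le4NL$. By Eq. (3), their eigenvalue distributions are within $6\sqrt\delta$ of each other. We conclude by applying Lemma 2 to the stationary series $a*\xi$, for which $\Sigma_b=D_L(|\hat a|^2v)$.

The total failure probability is at most $2^{-n-1}+2\cdot2^{-n-2}=2^{-n}$. ∎

## V. Convergence to a prescribed deformed Marchenko-Pastur distribution

In this section we prove Theorem 2 and finish the proof of Theorem 1. We write $\rho_{BL}$ for the bounded Lipschitz distance, with test functions whose supremum norm and Lipschitz constant are at most one.

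### A. One frequency interval

A splitting multiplies the spectral density by a factor close to one. The next lemma, proved in Appendix B, shows that products of such factors can approximate any law of mean at most one.

**Lemma 4.** *Let $\nu$ be a law on $[0,\infty)$ with mean at most one, and let $\zeta,\zeta'\in(0,1)$. Let $z_k=\cos2\pi\theta_k$, with $\theta_k$ i.i.d. uniform on $\mathbb T$. There are $K$ and real polynomials $c_k(z_1,\dots,z_{k-1})$, $1\le k\le K$, such that:*

- *the absolute values of the coefficients of each $c_k$ sum to at most $\zeta'$;*
- *the law of $\prod_{k\le K}(1+c_kz_k)$ is within $\zeta$ of $\nu$ in $\rho_{BL}$.*

We now localize this product in frequency.

**Lemma 5.** *Fix a family $(\xi^\epsilon)$, an interval $B\subset[0,1/2]$, a law $\nu$ as in Lemma 4, and $\zeta\in(0,1)$. There is a finite succession of splittings, each with $\delta\le\zeta$, for which the following holds whenever $m_1,\ell_1,m_2,\ell_2,\dots$ are chosen in turn sufficiently large.*

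*After each splitting the labels are pairs $(\epsilon,\omega)$, where $\omega$ lists the new signs, and*

$$\|v^{\epsilon,\omega}-v^\epsilon\,\Pi^\omega\|_\infty\le\zeta .$$

*Here $\Pi^\omega$ is even and nonnegative, does not depend on $\epsilon$, equals one outside $B\cup(-B)$, and satisfies $\int_B\Pi^\omega\le2|B|$.*

*After the last splitting, for every $\omega$, the law of $\Pi^\omega(\theta)$ with $\theta$ uniform on $B$ is within $\zeta$ of $\nu$ in $\rho_{BL}$.*

*Proof.* Take an even, continuous, piecewise linear function $\chi$ with $0\le\chi\le1$. We require that it vanish outside $B\cup(-B)$ and equal one on an interval $B'\subset B$ with $|B'|\ge(1-\zeta/6)|B|$. Then $\|\chi\|_W<\infty$.

Fix an admissible $\delta\le\zeta$, and apply Lemma 4 with accuracy $\zeta/3$ and $\zeta'=\delta/(2\|\chi\|_W)$. With $z_k=\omega_k\cos2\pi\ell_k\theta$, define the multiplier after $j$ splittings by

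$$\Pi^\omega(\theta)=\prod_{k\le j}\big(1+\chi(\theta)\,c_k(z_1,\dots,z_{k-1})\,z_k\big).$$

Let $\tilde\chi$ be a Fejér mean of $\chi$, so that $\|\tilde\chi\|_W\le\|\chi\|_W$. In the $k$-th splitting we use the trigonometric polynomial $\tilde\chi\, c_k(z_1,\dots,z_{k-1})$. It is real and even, and its $W$-norm is at most $\delta/2$.

All factors lie in $[0,2]$, so subsequent factors amplify an error by at most $2^K$. We choose $\tilde\chi$ uniformly close to $\chi$ at the outset, and then take each $m_k$ large. Lemma 1(i) gives the stated uniform bound.

By the Riemann-Lebesgue lemma, the change in $\int_B\Pi^\omega$ at step $k$ tends to zero as $\ell_k\to\infty$. This gives the integral bound.

Finally, let $\theta$ be uniform on $B'$. As $\ell_1$ and the ratios $\ell_{k+1}/\ell_k$ tend to infinity, every nontrivial Fourier coefficient of the law of $(\ell_1\theta,\dots,\ell_K\theta)$ tends to zero. This vector therefore becomes uniform on $\mathbb T^K$, and the signs $\omega_k$ do not affect the limiting law of $(z_k)$. Thus the law of $\Pi^\omega$ on $B'$ is eventually within $2\zeta/3$ of $\nu$. Passing from $B'$ to $B$ costs at most $\zeta/3$. ∎

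We call this procedure *writing* on $B$. A later merging over the whole label $\omega$ is called *erasing* $B$.

### B. Order of the operations

Let $B_1=[0,1/2]$, and let $B_{2j}$ and $B_{2j+1}$ be the two halves of $B_j$. Then $|B_j|\le1/j$, and $B_j,\dots,B_{2j-1}$ partition $[0,1/2]$ up to endpoints. Let $\nu_j$ be the law of $V$ given $\Theta\in B_j$. Its mean is at most one.

Start from the family consisting of one i.i.d. sequence of fair signs, and write on $B_1$. Then, for $j=1,2,\dots$,

$$\text{erase }B_j,\qquad\text{write on }B_{2j},\qquad\text{write on }B_{2j+1}.$$

When writing on $B_i$ we use $\nu=\nu_i$ and $\zeta=2^{-i}$, and we call the multiplier $\Pi_i$. When erasing $B_i$ we take $m$ so large that the error in Lemma 1(i) is at most $2^{-i}$.

Number the individual operations by $n\ge1$, so that operation $n$ takes a family $\mathcal X_n$ to a family $\mathcal X_{n+1}$. From now on $m_n$ denotes its parameter and $\Delta_n$ its size. We make the following further choices, with $r_n$, $R_n$ and $L_n$ strictly increasing.

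- $r_n$ is a dependence range of $\mathcal X_n$.
- $\mathcal A_n$ consists of the first $n$ filters in an enumeration of the finitely supported rational filters with $\sum_k|a_k|\le1$. They are supported in $[-R_n,R_n]$.
- $L_n$ is at least the number $L_*$ of Proposition 3 for $(\mathcal X_n,n,\mathcal A_n)$.
- $T_n=nL_n^2+2R_n+2r_n$.

These numbers are known before operation $n$ is performed. We take its parameters large enough for Proposition 3, and we also require

$$m_n\ge2^nT_n. \tag{9}$$

Every requirement is a lower bound in terms of earlier choices, so all of them can be met.

**Lemma 6.** *We have $\Delta_n\to0$. Moreover, if $v_n$ is the spectral density of any member of $\mathcal X_n$, then $(\Theta,v_n(\Theta))\to(\Theta,V)$ in law.*

*Proof.* Let $j\ge2$, and consider any family that occurs after $B_j$ is erased and before $B_{j+1}$ is erased. Put $W_j=\prod_{j<i<2j}\Pi_i$. We claim that its densities $v$ satisfy

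$$\|v-W_j\|_{L^1}\le3(2j+2)2^{-j/2}+6|B_j|, \tag{10}$$

where $v$ and $W_j$ are evaluated at the same labels.

Go back to the moment when the writing on $B_j$ was completed. The densities then had average one, and all labels present then have since been erased. The multipliers introduced since then do not depend on those labels. If the formulas of Lemmas 1(i) and 5 were exact, we would therefore have $v=W_j\Pi_{2j}\Pi_{2j+1}$, where the last two multipliers may be incomplete or absent.

At most $2j+2$ writings and erasures have intervened, and each made a uniform error of at most $2^{-j/2}$. Such an error has afterwards only been averaged over old labels and multiplied by some of $\Pi_{j+1},\dots,\Pi_{2j+1}$. These multipliers differ from one on disjoint sets, so any product of them has integral at most $3$ over $\mathbb T$. This gives the first term in Eq. (10).

Dropping $\Pi_{2j}\Pi_{2j+1}$ changes the product only on $B_j\cup(-B_j)$, where $W_j=1$. This costs at most $6|B_j|$ and proves the claim.

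Changing the label of $B_{j+1}$ changes $W_j$ by at most $8|B_{j+1}|$ in $L^1$. Together with Eq. (10), this shows that the sizes of the erasures tend to zero. The splittings used on $B_i$ have size at most $2^{-i/2}$. Hence $\Delta_n\to0$.

On each $B_i$ with $j<i<2j$, the law of $W_j$ is within $2^{-i}$ of $\nu_i$. These intervals have length at most $1/j$ and cover $[0,1/2]\setminus B_j$. For bounded Lipschitz $\phi$ it follows that

$$\mathrm E\phi(\Theta,W_j(\Theta))-\mathrm E\phi(\Theta,V)=O(1/j),$$

uniformly in the labels. By Eq. (10), we may replace $W_j$ by $v$ in the limit. ∎

### C. The limiting series

#### i. Existence

Let $P_n$ be the law of the mixture of $\mathcal X_n$. By Lemma 1(ii), the restrictions of $P_n$ and $P_{n+1}$ to a window of length $w$ differ by at most $2w/m_n$ in total variation. Hence $P_n$ converges to a stationary law $P$ on $\{\pm1\}^{\mathbb Z}$. By Eq. (9),

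$$\|P-P_{n+1}\|_{TV}\le2^{1-n}\quad\text{on windows of length }T_{n+1}. \tag{11}$$

Let $\xi$ have law $P$. It is uncorrelated and has the same law as $-\xi$, because this is true under every $P_n$. All products of one, two or three distinct coordinates therefore have mean zero. Thus any three coordinates are independent fair signs.

#### ii. Mixing

Fix $w$. Let $\tau_n$ be the largest total variation distance, on a window of length $w$, between $P$ and a member of $\mathcal X_n$.

Fix $n_0$, and let $n$ be so large that all labels of $\mathcal X_{n_0}$ have been erased. If Lemma 1(ii) were exact, every member of $\mathcal X_n$ would have the window law of $P_{n_0}$. Adding the errors, and the distance from $P_{n_0}$ to $P$, we get $\tau_n\le4w\sum_{k\ge n_0}1/m_k$. Hence $\tau_n\to0$.

Now consider the windows $[1,w]$ and $[t+1,t+w]$. For large $t$, choose $n$ with $r_n+w\le t<r_{n+1}+w$. The two windows are more than $r_n$ apart and lie in an interval of length $T_{n+1}$. By Eq. (11), it suffices to consider an arbitrary member $\eta$ of $\mathcal X_{n+1}$.

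If operation $n$ is a splitting, $\eta$ agrees with its parent on both windows, except with probability at most $w\Delta_n^2$. For the parent the two windows are independent.

If operation $n$ is a merging, the two windows are independent given $(U_t)$ and $(i_J)$. Except with probability at most $4w/m_n$, neither contains a cut, and then each has the conditional law of a member of $\mathcal X_n$.

In both cases the joint law is within $w\Delta_n^2+4w/m_n+2\tau_n$ of the product of the window laws of $P$. This bound tends to zero as $t\to\infty$. Thus $\xi$ is mixing, and it is a sign noise.

#### iii. Eigenvalue distribution

Let $\mathcal E_n$ be the set of sign sequences $\eta$ with the following property: for some density $v$ of the family $\mathcal X_n$, Eq. (8) holds with $\Delta=\Delta_n$ for all $a\in\mathcal A_n$, all $L\in[L_n,L_{n+1})$ and all $N$ with $1/n\le L/N\le n$.

By Proposition 3, $P_{n+1}(\mathcal E_n)\ge1-2^{-n}$. The event depends on a window of length at most $T_{n+1}$, so Eq. (11) gives $P(\mathcal E_n)\ge1-3\cdot2^{-n}$. By the Borel-Cantelli lemma, almost surely $\xi\in\mathcal E_n$ for all large $n$.

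Fix such a realization and an enumerated filter $a$, and let $L,N\to\infty$ with $L/N\to Q$. The ranges $[L_n,L_{n+1})$ cover all large $L$. So there are densities $v_L$, from families of index tending to infinity, such that

$$\rho\big(\mu_{L,N}(a*\xi),\ \mu_{|\hat a|^2v_L,\,L/N}\big)\to0 .$$

The functions $|\hat a|^2$ and $v_L$ are even, and $|\hat a|^2$ is continuous. By Lemma 6, the law of $|\hat a|^2v_L$ tends to that of $|\hat a(\Theta)|^2V$. Continuity of the deformed MPD proves Theorem 2 for this filter. By scaling, the theorem holds for every finitely supported rational filter.

For general $a\in\ell^2$, let $a'$ be such a filter. Eq. (3) and Birkhoff's theorem give, almost surely,

$$\limsup\rho\big(\mu_{L,N}(a*\xi),\mu_{L,N}(a'*\xi)\big)\le\|a-a'\|_{\ell^2}\,\|a+a'\|_{\ell^2}.$$

As $a'\to a$ in $\ell^2$, we have $|\hat a'(\Theta)|^2V\to|\hat a(\Theta)|^2V$ in probability. This completes the proof of Theorem 2. ∎

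### D. End of the proof of Theorem 1

We use Strassen's theorem [17] in the following form. If $F,F'\ge0$ are integrable and $\mathrm E\min(F',\lambda)\le\mathrm E\min(F,\lambda)$ for all $\lambda>0$, then $F$ and $F'$ can be coupled so that $\mathrm E[F'\mid F]\le F$.

Assume (a). Take $F=f(\Theta)$, and take $F'$ with the law of $g(\Theta)$, coupled in this way and conditionally independent of $\Theta$ given $F$. Then $F'=0$ almost surely on $\{F=0\}$.

Put $V=F'/F$ on $\{F>0\}$ and $V=1$ elsewhere. We have $\mathrm E[V\mid\Theta]\le1$ and $f(\Theta)V=F'$. Theorem 2 with $\hat a=\sqrt f$ gives (c). ∎

## VI. Second moment and the phase transition

In this section $\int f=\int g=1$. We say that a series *displays* $g$ if it has the convergence property in Theorem 1(b). With this normalization, Eq. (4) is the majorization condition that $\int\phi(f)\le\int\phi(g)$ for all convex $\phi$.

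Expanding Eq. (2) at $s=0$ shows that $\mu_{g,Q}$ has mean one and second moment $\mu_2=1+Q^{-1}\int g^2$, which may be infinite. If a series with correlation $d_k$ displays $g$, Parseval's identity therefore turns Eq. (1) into the inequality

$$\mu_2\ \ge\ 1+\frac1Q+\frac2Q\sum_{k\ge1}d_k^2. \tag{12}$$

For a given $f$ and $Q$, every value allowed by Eq. (12) occurs, including $\infty$. To see this, apply Theorem 2 with $V$ independent of $\Theta$, of mean one and of suitable variance. A series of variance one that has a spectral density and displays the MPD must thus be uncorrelated, but the converse fails.

### A. Exponential decay case

Let $f_x$ be the spectral density of $d_k=x^{|k|}$, $0\le x<1$. It is a Poisson kernel. For $x<y$ we have $f_x=f_y*f_{x/y}$, so Jensen's inequality gives Eq. (4) with $(f,g)=(f_x,f_y)$.

The kernel $f_{x/y}$ is strictly positive and $f_y$ is not constant, so $\int\sqrt{f_x}>\int\sqrt{f_y}$. On the other hand, Eq. (4) implies $\int\sqrt g\le\int\sqrt f$, because

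$$\sqrt t=\frac14\int_0^\infty\min(t,\lambda)\,\lambda^{-3/2}\,d\lambda .$$

The reversed pair therefore violates Eq. (4). We conclude that *some series with correlation $x^{|k|}$ displays $f_y$ if and only if $y\ge x$.*

### B. Power decay case

The correlation $(1+|k|)^{-\gamma}$, $\gamma>0$, is a mixture of exponential correlations, so it has a strictly positive spectral density $h_\gamma$. For $\gamma>\gamma'$ we have $h_\gamma=h_{\gamma'}*h_{\gamma-\gamma'}$. By the same argument, *some series with power index $\gamma$ displays $h_{\gamma'}$ if and only if $\gamma'\le\gamma$.*

The transition of [2] thus supports inference in one direction only. If a series with power index $\gamma$ displays a deformed MPD with mean one and finite second moment, then $\gamma>1/2$. The phase with infinite second moment can be displayed by mixing series with any $\gamma$, and by a sign noise.

### C. Four-wise independence

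Suppose that any four of the fair signs $\xi_t$ are independent. Then $C_{bb}=1$, and $\mathrm EC_{bb'}^2=1/L$ for $b\ne b'$. Hence

$$\mathrm E\int x^2\,d\mu_{L,N}=1+\frac{N-1}L .$$

If $\mu_{L,N}\to\mu_{g,Q}$ in probability for even one $Q$, Fatou's lemma gives $\int g^2\le1$. Since $\int g=1$, this forces $g=1$. So three-wise independence is the most that a sign sequence displaying a nontrivial deformation of mean one can have.

## VII. Concluding Remarks

For a stationary series with a spectral density, displaying a deformed MPD at all aspect ratios imposes the inequalities (4) on that density and nothing more. This remains true if we demand mixing and almost sure convergence. To recover the distribution of the spectral density from the deformation, one needs a further assumption, such as the independent innovations of [3].

The results have three limitations. The necessity proof uses $Q\to0$, so at one fixed $Q$ we have shown only that Eq. (4) is sufficient. We have not classified limits that are not deformed MPDs. Finally, the construction gives no rate of convergence, and we do not propose it as a model of market data.

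## Appendix A. Comparison with Gaussian columns

We prove Lemma 2 by replacing one column at a time, as in [9].

Set the first $r$ rows of the folded matrix to zero. This changes $C$ by a matrix of rank at most $r$, and so changes $G(s)$ by at most $r/N$. It changes each $\Sigma_b$ by $O(1)$ in trace norm. The columns are now independent.

For a column $y$ with covariance $\Sigma$, and a deterministic symmetric matrix $B$ of operator norm at most one,

$$\operatorname{Var}(y^TBy)=2\operatorname{Tr}(B\Sigma B\Sigma)+\sum_{i,j,k,l}B_{ij}B_{kl}\operatorname{cum}(y_i,y_j,y_k,y_l)=O(L).$$

Indeed, $\Sigma$ has operator norm at most $2r+1$. The cumulants are bounded, and they vanish unless all four indices are within $3r$ of each other. The same variance bound holds for a Gaussian vector with covariance $D_L(h)$.

Replace the columns in turn by independent Gaussian vectors with covariance $D_L(h)$, and let $\mu^{\rm G}$ be the final eigenvalue distribution. We have

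$$NG(s)=\operatorname{Tr}(1+sAA^T/L)^{-1}+N-L .$$

Let $\mathcal R$ be this inverse with column $b$ omitted. By the Sherman-Morrison formula, inserting a column $y$ lowers the trace by

$$\frac{p_2}{1+p_1}\in[0,1],\qquad p_k=\frac sL\,y^T\mathcal R^ky .$$

On the region $0\le p_2\le p_1$, this ratio is $1$-Lipschitz in each variable. The matrix $\mathcal R$ is independent of the two columns being exchanged, and $0\le\mathcal R\le1$. For $s\le1$, the expected absolute change of the trace is therefore at most

$$\frac2L\|\Sigma_b-D_L(h)\|_1+O(L^{-1/2}).$$

Summing over $b$ gives

$$\mathrm E\,\rho(\mu_{L,N},\mu^{\rm G})\le\frac2{NL}\sum_b\|\Sigma_b-D_L(h)\|_1+O(L^{-1/2}).$$

By [15, 16], $\mathrm E\,\rho(\mu^{\rm G},\mu_{h,L/N})\to0$. This is uniform for $L/N\in[1/n,n]$, by compactness and continuity in $Q$.

Finally, changing one column changes $\rho(\mu_{L,N},\mu_{h,L/N})$ by at most $1/N$. By the bounded differences inequality, this distance exceeds its mean by $\zeta/2$ with probability at most $e^{-N\zeta^2/2}$. This proves the lemma for large $L$, and enlarging $K_0$ covers the remaining $L$. ∎

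## Appendix B. Products with a prescribed distribution

We prove Lemma 4. Every law on $[0,\infty)$ with mean at most one is a weak limit of laws with mean one and compact support in $(0,\infty)$, since a missing part of the mean can be supplied by a small, distant atom. We may therefore assume that $\nu$ has this form.

Let $W$ be a Brownian motion, and let $\Lambda$ be a function of $W_1$ with law $\nu$. The martingale $\mathrm E[\Lambda\mid W_u,\ u\le t]$ starts at one and is bounded above and away from zero. Itô's representation theorem and Itô's formula give an adapted process $\sigma$ with

$$\Lambda=\exp\Big(\int_0^1\sigma\,dW-\frac12\int_0^1\sigma^2dt\Big),\qquad\mathrm E\int_0^1\sigma^2dt<\infty .$$

Step processes whose value on each step is a polynomial in the earlier increments of $W$ are dense among adapted square-integrable processes. Approximating $\sigma$ in this way makes the exponential converge in probability. Hence $\nu$ is within $\zeta/2$ of the law of

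$$\prod_{j=1}^J\exp\big(\sigma_jZ_j-\sigma_j^2/2\big), \tag{13}$$

where the $Z_j$ are i.i.d. standard normal and each $\sigma_j=\sigma_j(Z_1,\dots,Z_{j-1})$ is a polynomial.

Divide the indices $k$ into consecutive groups $I_1,\dots,I_J$ of sizes $K_1,\dots,K_J$. Put

$$S_j=\sqrt{2/K_j}\sum_{k\in I_j}z_k,\qquad c_k=\sqrt{2/K_j}\;\sigma_j(S_1,\dots,S_{j-1})\quad(k\in I_j).$$

The $z_k$ are bounded, with mean zero and variance $1/2$. For a fixed real $x$, expanding the logarithm and using the central limit theorem and the law of large numbers gives

$$\Big(S_j,\ \prod_{k\in I_j}\big(1+x\sqrt{2/K_j}\,z_k\big)\Big)\to\big(Z_j,\ e^{xZ_j-x^2/2}\big)\quad\text{in law as }K_j\to\infty .$$

Apply this conditionally on the earlier groups, first for $j=J$, then for $j=J-1$, and so on. The iterated limit $\lim_{K_1\to\infty}\cdots\lim_{K_J\to\infty}$ of the law of $\prod_k(1+c_kz_k)$ is then the law of Eq. (13). Choosing $K_1,K_2,\dots,K_J$ in turn sufficiently large, we come within $\zeta/2$ of that law.

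For $k\in I_j$, the sum of the absolute coefficients of $c_k$ is $K_j^{-1/2}$ times a constant determined by $\sigma_j$ and $K_1,\dots,K_{j-1}$. The same successive choices can therefore make it at most $\zeta'$. ∎

## References

[1] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[2] M. Hisakado and T. Kaneko, *Deformation of Marchenko-Pastur distribution for the correlated time series*, arXiv:2305.12632.

[3] O. Pfaffel and E. Schlemm, *Limiting spectral distribution of a new random matrix model with dependence across rows and columns*, arXiv:1201.4134.

[4] Z. Bai and W. Zhou, *Large sample covariance matrices without independence structures in columns*, Statist. Sinica **18**, 425 (2008).

[5] J. Yao, *A note on a Marčenko-Pastur type theorem for time series*, arXiv:1109.1612.

[6] F. Merlevède and M. Peligrad, *On the empirical spectral distribution for matrices with long memory and independent rows*, arXiv:1406.1216.

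[7] F. Merlevède, C. Peligrad and M. Peligrad, *On the universality of spectral limit for random matrices with martingale differences entries*, arXiv:1306.2048.

[8] M. Banna, F. Merlevède and M. Peligrad, *On the limiting spectral distribution for a large class of random matrices with correlated entries*, arXiv:1312.0037.

[9] P. Yaskov, *The necessary and sufficient conditions in the Marchenko-Pastur theorem*, arXiv:1511.02711.

[10] M. Löwe and K. Schubert, *On the limiting spectral density of random matrices filled with stochastic processes*, arXiv:1512.02498.

[11] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths* (American Mathematical Society, 1996).

[12] A. Zygmund, *Trigonometric Series*, 2nd ed. (Cambridge University Press, 1959).

[13] S. Janson, *Some pairwise independent sequences for which the central limit theorem fails*, Stochastics **23**, 439 (1988).

[14] R. C. Bradley, *A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails*, Probab. Theory Related Fields **81**, 1 (1989).

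[15] J. W. Silverstein, *Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices*, J. Multivariate Anal. **55**, 331 (1995).

[16] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications* (University of California Press, 1958). For integrable symbols, see E. E. Tyrtyshnikov and N. L. Zamarashkin, Linear Algebra Appl. **270**, 15 (1998).

[17] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. **36**, 423 (1965). See also M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, 2007), Section 4.A.
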